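\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bit}{\{0,1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LDS}{\mathsf{LDS}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Max-Information and Fingerprinting Bounds for\\ Differential Privacy Against Quasi-Polynomial Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism with computational differential privacy may try to publish an obfuscated circuit that recognizes its input. The statistical lower bounds against such an output do not apply, because their attacks search the truth table of the circuit. Ghazi, Ilango, Kamath, Kumar, and Manurangsi (FOCS 2023) used this to separate computational from statistical privacy on a sparse set of datasets. They asked whether the same can be done on all datasets.

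We give a non-uniform attack of size $2^{O(\log^3 n)}$ that uses the circuit only through membership queries. Against adversaries of this size, with $\delta$ a small inverse polynomial, we prove the following unconditionally for every constant $\gamma>0$.
\begin{itemize}
\item For $\eps\le 1$ and a uniformly random $n$-bit dataset, a privately released set that contains the dataset has density at least $\exp(-O((1+\eps^2n)^{1+\gamma}\log n))$, except with probability $1/n$. This nearly matches randomized response, and it rules out the low diameter set problem when $\eps\le n^{-\Omega(1)}$.
\item For constant $\eps$, a private confidence set for the mean of an identity-covariance Gaussian in dimension $d=n$, computed from $N\in[\sqrt d,d]$ samples, needs radius $d^{1-\gamma}/N$, however it is obfuscated. This nearly matches the Gaussian mechanism.
\end{itemize}
The low diameter set problem with constant $\eps$ and polynomial-time adversaries remains open.

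The proof is an induction on the number of coordinates. An entropy bound for small blocks lets us steer a random walk so that it stays inside a given set, and the walk then certifies an entropy bound for larger blocks.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy~\cite{DMNS06} is a condition on single records, yet it limits what an output says about the whole dataset. On $n$ independent records, an $\eps$-private output carries about $\eps^2n$ bits of information~\cite{MMPRTV10,DFHPRR15,RRST16}. Such global bounds explain why private analyses do not overfit, and they are a source of lower bounds on accuracy.

Computational differential privacy (CDP)~\cite{BNO08,MPRV09} imposes the condition only for efficient adversaries. For many tasks with low-dimensional outputs it is no more powerful than statistical differential privacy (SDP)~\cite{GKY11,BCV16}. Lower bounds proved by an efficient attack carry over to it as well. Neither observation covers a mechanism that outputs a \emph{program}. An obfuscated circuit can determine the dataset almost exactly while giving an efficient adversary no evident way to read it off.

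Ghazi, Ilango, Kamath, Kumar, and Manurangsi~\cite{GIKKM23} turned this into a separation of CDP from SDP, under cryptographic assumptions. Their starting point is the \emph{low diameter set} problem $\LDS_\tau$: given $x\in\bit^n$, output a circuit that accepts $x$ and rejects every string at distance more than $\tau$ from $x$. Their mechanism works only on a sparse set of datasets whose elements are hard to find. They left the unrestricted problem open, even against adversaries that merely query the circuit.

\begin{question}[{\cite[Question 4]{GIKKM23}}]\label{q:lds}
Can a CDP mechanism with constant $\eps$ solve $\LDS_{n^{0.9}}$ with constant probability?
\end{question}

Behind this lies a broader question: how much of the $\eps^2n$ bound survives under CDP? The dense model theorem~\cite{RTTV08} and the chain rules for pseudoentropy lose a factor exponential in the number of leaked bits (see~\cite{PS16}). Applied directly, or block by block, they need adversaries of size $\exp((\eps^2n)^{\Omega(1)})$. This leaves room for a subexponentially secure obfuscator to beat the statistical bounds by polynomial factors.

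\medskip\noindent\emph{Our Contributions.}
We show that security against quasi-polynomial adversaries already excludes such a gain in two basic settings.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:gauss}]
Consider mechanisms that output a set and are private, with negligible $\delta$, against non-uniform adversaries of quasi-polynomial size. On a uniformly random $n$-bit dataset, and for $n^{-1/2}\le\eps\le1$, the statistical bound of $\eps^2n$ bits holds up to a factor $n^{o(1)}$. For constant $\eps$, the statistical lower bound on the radius of a confidence set for a $d$-dimensional Gaussian mean, from between $\sqrt d$ and $d$ samples, holds up to a factor $d^{o(1)}$.
\end{theorem}

No cryptographic assumption is used, and the mechanism may be inefficient. The attack makes only membership queries, so the bounds also hold in the adaptive decision tree model proposed in~\cite{GIKKM23}.

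We do not settle Question~\ref{q:lds} as posed. We obtain a negative answer when $\eps\le n^{-c}$ for any constant $c>0$ and the adversary has quasi-polynomial size. For the same range of $\eps$, we also show that a \emph{polynomial}-size adversary can find distant points in any set that is released with pure SDP and contains the random dataset (Theorem~\ref{thm:search}).

\medskip\noindent\emph{Organization.}
Section~\ref{sec:overview} outlines the proof and states the results, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:smooth} extracts the one consequence of privacy that we need. Section~\ref{sec:walk} constructs the walks, and Section~\ref{sec:together} runs the induction. Section~\ref{sec:gauss} treats Gaussian means. Section~\ref{sec:conclusion} lists what remains open.

\section{Overview of the Results}\label{sec:overview}

Let $X$ be a uniform dataset and let $S\subseteq\bit^n$ be the released set. We want to show that $S$ is large whenever it contains $X$.

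\subsection{Certifying One Block at a Time}

Suppose we can efficiently certify, at a typical $X\in S$, that resampling a block $B_1$ of coordinates lands in $S$ with probability $e^{-D}$. The certified points form another efficient set, to which we apply the same step with a block $B_2$, and so on. After $K$ steps we have density $e^{-KD}$ on the union of the blocks.

The costs of the $K$ certificates multiply, so $K$ must be small and $D$ must be large. We therefore need to certify a density $e^{-D}$ in time far below $e^{D}$. Our certificate is a random walk that starts at $X$, stays in (a slight thickening of) the set, and gains nearly full entropy.

\subsection{Steering a Walk}

We use the heat-bath walk that favors large values of a potential $V$. Let $V$ vanish outside the set, and let $V(X)$ be large. To leave the set, the walk must lose its potential. Reversibility implies that only an exponentially small fraction of starting points are likely to do so. These points are efficiently recognizable. So if the density bound is already known for blocks of $a$ coordinates, then $X$ is not one of them, and the walk survives for $a$ steps.

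We now add a multiple of the \emph{expected survival time} to the potential. The new potential is higher at $X$, so the new walk survives for $2a$ steps. A survival time falls by at most one per step in expectation. This ensures that the new walk does not survive merely by standing still. After $O(\log n)$ rounds we have a certificate of quasi-polynomial size.

\subsection{Closing the Induction}

The bound for $a$ coordinates yields a certificate for $a$ coordinates, and $K$ certificates yield the bound for $Ka$ coordinates. The inductive hypothesis is used only to \emph{analyze} the certificate, whose size does not depend on the cost of proving that hypothesis. This is why the total size stays quasi-polynomial. Each round loses a constant factor in $D$, which amounts to $n^\gamma$ overall when $K$ is a large constant.

\medskip\noindent\emph{Related techniques.}
Daskalakis and Golowich~\cite{DG24} orient the edges of a subset of the cube, given by a membership oracle, by comparing exit times of the plain random walk. This yields a weak learner. Our first potential is such an exit time. Feeding the value of one walk into the next is a form of policy iteration~\cite{How60}, and the calculation in Lemma~\ref{lem:drop} is the one behind Jarzynski's equality~\cite{Jar97}.

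\subsection{Formal Statements}

Privacy against size $s$ (Definition~\ref{def:privacy}) means privacy against circuits of size $s$ with membership queries to the output.

\begin{theorem}[Main Result]\label{thm:main}
For every $\gamma\in(0,1]$ there is $C$ such that the following holds for all large $n$ and all $\eps\in(0,1]$. Let $M$ map datasets in $\bit^n$ to subsets of $\bit^n$ and be $(\eps,n^{-30})$-private against size $n^{C\log^2n}$. Let $X$ be uniform, $S\gets M(X)$, and $I=C(1+\eps^2n)^{1+\gamma}\ln n$. Then
\[
\Pr\big[X\in S\text{ and }|S|\le e^{-I}2^n\big]\le 1/n.
\]
\end{theorem}

If $X'$ is a fresh uniform dataset, Markov's inequality turns this into
\[
\Pr[X\in S]\le e^{I}\Pr[X'\in S]+1/n.
\]
This is the approximate max-information inequality of~\cite{DFHPRR15,RRST16} for the event $X\in S$. For a mechanism with arbitrary output $Y$ and an efficient predicate $F$, take $S=\{z:F(z,Y)=1\}$. The exponent cannot be $o(\eps^2n)$ when $\eps^2n\to\infty$, as a Hamming ball around the randomized response of $X$ shows.

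\begin{corollary}\label{cor:lds}
For every $c\in(0,1/2)$ there is $C$ such that, for all large $n$ and $\tau\le(1/2-c)n$, a mechanism that is $(n^{-c},n^{-30})$-private against size $n^{C\log^2n}$ solves $\LDS_\tau$ on a uniform dataset with probability at most $1/n$.
\end{corollary}

In the next result a dataset has $N$ rows in $\R^d$, and the output is a set $R\subseteq\R^d$. The mechanism is \emph{$\alpha$-useful with radius $r$} if, for every $\mu\in[-1,1]^d$ and independent rows from $\cN(\mu,I_d)$, with probability at least $\alpha$ the set $R$ contains $\mu$ and lies within Euclidean distance $r$ of $\mu$.

\begin{theorem}\label{thm:gauss}
For all constants $\eps,\alpha>0$ and $\gamma\in(0,1)$ there is $C$ such that the following holds for all large $d$ and $\sqrt d\le N\le d$. If a mechanism is $(\eps,d^{-32})$-private against size $d^{C\log^2d}$ and $\alpha$-useful with radius $r$, then $r\ge d^{1-\gamma}/N$.
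\end{theorem}

Here the Gaussian mechanism achieves $r=\widetilde O(d/N)$, while $r=O(\sqrt{d/N})$ is possible without privacy. Fingerprinting arguments~\cite{BUV14,KLSU19} prove the lower bound under SDP. They need an explicit estimate computed from the output alone, and an obfuscated set does not supply one.

\begin{theorem}\label{thm:search}
Fix $c\in(0,1/2)$ and let $n$ be large. Let $M$ be statistically $(\eps,0)$-private with $\eps\le n^{-c}$, let $X\in\bit^n$ be uniform, and let $S\gets M(X)$. There is a randomized circuit of size $n^{O(1/c)}$ that gets $X$ and membership queries to $S$, such that
\[
\Pr[X\in S\text{ and the circuit finds no point of $S$ at distance at least $n/3$ from }X]\le1/n.
\]
\end{theorem}

The mechanism of~\cite{GIKKM23} cuts a statistically private set down to a ball around the dataset and obfuscates the result. Theorem~\ref{thm:search} shows that, for small $\eps$ and without the restriction to sparse datasets, no obfuscator can conceal such a cut.

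\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is sufficiently large and $\kappa:=n^{-24}$. Entropy $H$ is measured in nats.

\subsection{Blocks and Densities}

A \emph{block} is a set $B\subseteq[n]$. The \emph{$B$-fiber} of $z$ consists of the strings that agree with $z$ outside $B$, and $z^B$ denotes a uniformly random element of it. For $A\subseteq\bit^n$ put
\[
\rho_B(A,z):=\Pr[z^B\in A].
\]
By Hoeffding's inequality, a Hamming ball of radius $(1/2-c)n$ has density at most $e^{-2c^2n}$.

\begin{fact}\label{fact:entropy}
Let $Z$ be a random element of the $B$-fiber of $z$, where $b=|B|\ge1$.
\begin{enumerate}
\item[(a)] $\frac1b\sum_{i\in B}H(Z_{B\setminus\{i\}})\ge(1-\frac1b)H(Z)$.
\item[(b)] For every set $\Omega$ meeting the fiber, $\Pr[Z\in\Omega]\ln(1/\rho_B(\Omega,z))\le b\ln2-H(Z)+\ln2$.
\end{enumerate}
\end{fact}

Part (a) is Han's inequality~\cite[Theorem 4.1]{BLM13}. Part (b) is data processing for the relative entropy of $Z$ from the uniform distribution.

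\subsection{Tests and Privacy}

All circuits are non-uniform and may have gates that decide membership in the released set. A \emph{test} $A$ is such a circuit with $n$ inputs and one output. We identify it with the set it accepts, which depends on $S$.

\begin{definition}\label{def:privacy}
A mechanism $M$ that outputs sets is \emph{$(\eps,\delta)$-private against size $s$} if, for all datasets $x,x'$ differing in one entry and all circuits $T$ of size at most $s$,
\[
\Pr[T^{M(x)}=1]\le e^\eps\Pr[T^{M(x')}=1]+\delta.
\]
\end{definition}

By averaging, this extends to randomized circuits. It is implied by privacy against decision trees of depth $s$. If $M$ outputs circuits of polynomial size, it is also implied by privacy against ordinary circuits of size $s\cdot n^{O(1)}$ that read the whole output.

\subsection{Estimates}

\begin{fact}\label{fact:est}
Fix a distribution of $S$ and a constant $c$. Suppose a randomized circuit of size $q$, with polynomially bounded output, has expectation within $2^{-n}$ of $f^S(z)$ for all $S,z$. Then some deterministic circuit of size $q\,n^{O(1)}$ is, with probability $1-2^{-n}$ over $S$, within $n^{-c}$ of $f^S(z)$ for all $z$ simultaneously.
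\end{fact}

\begin{proof}
Average polynomially many runs. For each $S$, Hoeffding's inequality and a union bound over $z$ show that the coins fail with probability at most $2^{-n}$. Now fix the best coins.
\end{proof}

We call this circuit an \emph{estimate} of $f$. Its tolerance is $\kappa$ unless stated otherwise. We call $S$ \emph{accurate} if all estimates in the construction at hand meet their tolerance. Each test we construct introduces at most $3n$ estimates, so they all succeed except with probability $3n2^{-n}\le\kappa$.

\section{Smoothness and Density}\label{sec:smooth}

The following two properties concern an arbitrary joint distribution of a string $X$ and a set $S$.

\begin{definition}[Smoothness]
The pair $(X,S)$ is \emph{$t$-smooth at size $s$} if, for every block with $|B|\le t$ and every test $A$ of size at most $s$, the probabilities $p=\Pr[X\in A]$ and $p'=\Pr[X^B\in A]$ satisfy
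\[
p\le3\sqrt{p'+\kappa}\qquad\text{and}\qquad p'\le3\sqrt{p+\kappa}.
\]
\end{definition}

Here $S$ is not resampled along with $X$. By concavity, both inequalities persist when $A$ and $B$ are chosen at random, independently of $(X,S)$.

\begin{definition}[Density]
The pair $(X,S)$ is \emph{$(a,D,\beta)$-dense at size $s$} if, for every block with $|B|\le a$ and every test $A$ of size at most $s$,
\[
\Pr\big[X\in A\text{ and }\rho_B(A,X)\le e^{-D}\big]\le\beta.
\]
\end{definition}

Our central theorem passes from the first property to the second. It is proved in Section~\ref{sec:together}.

\begin{theorem}\label{thm:lift}
For every $\gamma\in(0,1]$ there is $C$ such that the following holds for all integers $1\le t\le n$. If $(X,S)$ is $t$-smooth at size $n^{C\log^2n}$, then
\[
\Pr\big[X\in S\text{ and }|S|\le2^n\exp(-C(n/t)^{1+\gamma}\ln n)\big]\le1/n.
\]
\end{theorem}

Privacy gives smoothness on blocks of $1/\eps^2$ coordinates.

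\begin{lemma}\label{lem:smooth}
Let $\eps\le1$ and let $M$ be $(\eps,n^{-30})$-private against size $s\,n^{O(1)}$. For uniform $X$ and $S\gets M(X)$, the pair $(X,S)$ is $t$-smooth at size $s$ for every $t\le\eps^{-2}$.
\end{lemma}

\begin{proof}
Let a circuit of size $s\,n^{O(1)}$ compute $u(z)\in[-1,1]$ without reading $z_i$. Apply privacy to the level sets of the positive and negative parts of $u$, with the other coordinates of $X$ hardwired. Since $\tanh(\eps/2)\le\eps/2$, we get
\begin{equation}\label{eq:onebit}
\big|\E[u(X)(-1)^{X_i}]\big|\le\tfrac\eps2\E|u(X)|+n^{-30}.
\end{equation}

Fix a test $A$ and a block $B=\{i_1,\dots,i_b\}$ with $b\le t$. Let $F_l:=\rho_{\{i_{l+1},\dots,i_b\}}(A,X)$. Then $F_b$ is the indicator of $X\in A$, and $\E F_0=p'$. Write
\[
F_l=F_{l-1}(1+v_l\chi_l),\qquad \chi_l=(-1)^{X_{i_l}},
\]
where $F_{l-1}$ and $v_l\in[-1,1]$ do not read coordinate $i_l$.

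For $r\in\{1/2,2\}$, the quantity $F_{l-1}^rv_l$ is a $\frac12$-H\"older function of the two possible values of $F_l$. By Fact~\ref{fact:est}, it can be estimated within $n^{-30}$ without reading coordinate $i_l$. Thus~\eqref{eq:onebit} gives
\[
\big|\E[F_{l-1}^rv_l\chi_l]\big|\le\tfrac\eps2\E[F_{l-1}^r|v_l|]+\zeta,\qquad\zeta:=3n^{-30}.
\]
Using $\sqrt{1+y}\le1+y/2-y^2/12$ for $|y|\le1$, we obtain
\begin{align*}
\E F_l^2&\ge\E\big[F_{l-1}^2(1-\eps|v_l|+v_l^2)\big]-2\zeta\ge(1-\tfrac14\eps^2)\E F_{l-1}^2-2\zeta,\\
\E\sqrt{F_l}&\le\E\big[\sqrt{F_{l-1}}\,(1+\tfrac14\eps|v_l|-\tfrac1{12}v_l^2)\big]+\zeta\le(1+\tfrac3{16}\eps^2)\E\sqrt{F_{l-1}}+\zeta.
\end{align*}
Iterate these bounds, using $b\eps^2\le1$, and apply Jensen's inequality to $F_0$. The results are $p\ge\frac34p'^2-2n\zeta$ and $p\le e^{3/16}(\sqrt{p'}+n\zeta)$, which imply smoothness.
\end{proof}

\section{Walking Inside a Set}\label{sec:walk}

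Fix a nonempty block $B$ and let $b=|B|$.

\subsection{Heat-Bath Walks}

A \emph{potential of size $q$} is a polynomially bounded function $V:\bit^n\to[0,\infty)$ that is a fixed nonnegative linear combination of outputs of a circuit of size $q$. One step of the \emph{$V$-walk} picks $i\in B$ uniformly. It then moves from $z$ to a point $z'\in\{z,z\oplus e_i\}$, with probability proportional to $e^{V(z')}$.

We write $z_0,z_1,\dots$ for the walk, and $Q_Vf(z)$ for the expectation of $f$ after one step from $z$. The $0$-walk resamples a random coordinate of $B$ uniformly. A circuit of size $q\,n^{O(1)}$ simulates $n^2$ steps within total variation $2^{-2n}$, so Fact~\ref{fact:est} applies to these walks.

\begin{definition}[Mobility]
Let
\[
\Gamma V(z):=\E_{i\in B}\ln\frac{e^{V(z)}+e^{V(z\oplus e_i)}}2.
\]
The potential $V$ is \emph{$\omega$-mobile} if $\Gamma V(z)\ge V(z)-\omega$ for every $z$.
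\end{definition}

A mobile potential may have high walls, but it cannot confine the walk to a small set.

\begin{lemma}\label{lem:entropy}
Let $V$ be $\omega$-mobile with $0\le V\le L$. For every starting point there is $\ell<n^2$ such that
\[
b\ln2-H(z_\ell)\le b\omega+1+L/n.
\]
\end{lemma}

\begin{proof}
Let $c(z)$ be $\ln2$ minus the entropy of the updated bit, averaged over $i\in B$. The identity between the log-partition function, energy, and entropy on two points gives $\Gamma V=Q_VV-c$. Hence $c\le Q_VV-V+\omega$. Summing along the walk yields
\[
\sum_{\ell<n^2}\E c(z_\ell)\le L+\omega n^2.
\]
The law of the updated bit depends only on the other bits. Conditioning on the chosen coordinate and applying Fact~\ref{fact:entropy}(a), we get
\[
H(z_{\ell+1})\ge(1-1/b)H(z_\ell)+\ln2-\E c(z_\ell).
\]
So $d_\ell:=b\ln2-H(z_\ell)$ satisfies $d_\ell/b\le d_\ell-d_{\ell+1}+\E c(z_\ell)$. The average of $d_\ell$ over $\ell<n^2$ is therefore at most $b(b\ln2+L+\omega n^2)/n^2$.
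\end{proof}

The next lemma is the only place where the inductive hypothesis is used.

\begin{lemma}\label{lem:drop}
Let $V$ have size $q$, and let $(X,S)$ be $(a,D,\beta)$-dense at size $q\,n^{O(1)}$ with $D\ge3\ln n$. Let $T\le n^2$ satisfy $\min(T,b)\le a$. Let $h(z)$ be the probability that the $V$-walk from $z$ has $V(z_\ell)\le V(z)-2D$ for some $\ell\le T$. Then
\[
\Pr[h(X)>1/4]\le8(\beta+2^{-n}).
\]
\end{lemma}

\begin{proof}
Fix the sequence $\sigma\in B^T$ of chosen coordinates, and let $h_\sigma$ be the corresponding conditional probability. The coordinates in $\sigma$ form a block $B_\sigma$ of size at most $a$. Fix a $B_\sigma$-fiber $\Phi$, and let $P_\ell$ be the transition matrix on $\Phi$ of the first $\ell$ updates. Each update preserves the measure $e^V$, so $\sum_ze^{V(z)}P_\ell(z,z')=e^{V(z')}$. Consequently,
\[
\sum_{z\in\Phi}h_\sigma(z)\le\sum_{\ell=1}^T\sum_{z,z'\in\Phi}P_\ell(z,z')\,e^{V(z)-V(z')-2D}=Te^{-2D}|\Phi|.
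\]
Let $A_\sigma$ be the test that accepts when an estimate of $h_\sigma$ is at least $3/32$. Except with probability $2^{-n}$ over $S$,
\[
\{h_\sigma\ge1/8\}\subseteq A_\sigma\subseteq\{h_\sigma\ge1/16\}.
\]
In that case $A_\sigma$ has density at most $16Te^{-2D}\le e^{-D}$ in every $B_\sigma$-fiber. The density hypothesis gives $\Pr[h_\sigma(X)\ge1/8]\le\beta+2^{-n}$.

If $h(X)>1/4$, then $h_\sigma(X)\ge1/8$ for at least a $1/8$ fraction of all $\sigma$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Thickening the Set}

A test may reject most neighbors of the points it accepts. We first enlarge it by a polynomial factor, so that the $0$-walk survives for $t$ steps. Given a set $\Omega$, call $z$ \emph{$(V,T)$-safe} if the $V$-walk from $z$ has $z_0,\dots,z_T\in\Omega$ with probability at least $3/4$.

\begin{lemma}\label{lem:thick}
Let $A$ be a test of size $q$, and let $(X,S)$ be $t$-smooth at size $q\,n^{O(1)}$, where $t\le n$. There is a test $\Omega$ of size $q\,n^{O(1)}$ with the following properties.
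\begin{enumerate}
\item[(a)] Suppose $S$ is accurate. From each point of $\Omega$, the $0$-walk is in $A$ at some fixed time $\ell\le t$ with probability at least $\kappa$. Also, $\rho_B(\Omega,z)\le(t+1)\kappa^{-1}\rho_B(A,z)$ for all $z$.
\item[(b)] $\Pr[X\in A\text{ and $X$ is not $(0,t)$-safe}]\le n^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_\ell:=Q_0^\ell\mathbf 1_A$. Let $\Omega$ accept $z$ if an estimate of $g_\ell(z)$ is at least $2\kappa$ for some $0\le\ell\le t$. When $S$ is accurate, $\max_\ell g_\ell\ge\kappa$ on $\Omega$ and $\max_\ell g_\ell\le3\kappa$ off $\Omega$. Each $g_\ell$ has the same average as $\mathbf 1_A$ on every $B$-fiber, so (a) follows.

For (b), run the $0$-walk from $X$ and fix $\ell\le t$. Then $Z:=z_\ell$ is distributed as $X^{B'}$, where $B'$ is the random block of at most $t$ chosen coordinates. Let $Z'$ be a second, independent resampling of $B'$. Put
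\[
p_1=\Pr[X\in A,\ Z\notin\Omega],\quad p_2=\Pr[Z'\in A,\ Z\notin\Omega],\quad p_3=\Pr[Z'\in A,\ X\notin\Omega].
\]
Hardwiring $Z_{B'}$ into a test, smoothness gives $p_1\le3\sqrt{p_2+\kappa}$. Hardwiring $Z'_{B'}$ instead gives $p_2\le3\sqrt{p_3+\kappa}$. Finally, $p_3=\E[\mathbf 1_{X\notin\Omega}\,g_\ell(X)]\le4\kappa$. Hence $p_1\le9\kappa^{1/4}=9n^{-6}$.

A union bound over $\ell$ and Markov's inequality bound the probability in (b) by $36(t+1)n^{-6}\le n^{-4}$.
\end{proof}

\subsection{A Ladder of Potentials}

Fix an absolute constant $c_0$ so large that each of the following steps multiplies circuit size by at most $n^{c_0/2}$: thickening a test, estimating a fiber density, and estimating a statistic of a walk.

\begin{lemma}\label{lem:ladder}
Let $1\le m\le n$ and $1\le t\le n$. Let $t=a_0\le a_1\le\dots\le a_m\le n^2$ be integers with $b\le a_m$, and let $D_1,\dots,D_m\in[3\ln n,n^3]$. Let $A$ be a test of size $q$. Suppose that, at size $q\,n^{c_0(m+1)}$, the pair $(X,S)$ is $t$-smooth and $(a_j,D_j,\beta_j)$-dense for $1\le j\le m$.

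Let $\Omega$ be given by Lemma~\ref{lem:thick}. There is a potential $V$ of size $q\,n^{c_0m}$ such that:
\begin{enumerate}
\item[(a)] $0\le V\le4\sum_jD_j$, and if $S$ is accurate then $V$ is $\omega$-mobile for $\omega=8\sum_jD_j/a_{j-1}$;
\item[(b)] $\Pr[X\in A\text{ and $X$ is not $(V,n^2)$-safe}]\le2n^{-4}+8\sum_j\beta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $V_0=0$. Given $V_{j-1}$, let $\tau_\Omega\ge0$ be the first time at which the $V_{j-1}$-walk is outside $\Omega$, and put
\[
W_j^*(z):=\E\big[\min(\tau_\Omega,a_{j-1})\mid z_0=z\big].
\]
Let $W_j$ be an estimate of $W_j^*$ with tolerance $1/4$, clipped to $[0,a_{j-1}]$ and set to $0$ off $\Omega$. Define
\[
V_j:=V_{j-1}+\frac{4D_j}{a_{j-1}}\,W_j,\qquad V:=V_m.
\]
The bounds on size and range are immediate. Every $V_j$ vanishes off $\Omega$.

\emph{Mobility.} The Markov property gives $Q_{V_{j-1}}W_j^*\ge W_j^*-1$. Hence $Q_{V_{j-1}}W_j\ge W_j-2$ when $S$ is accurate. For every function $U$, Jensen's inequality on each edge gives
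\[
\Gamma(V_{j-1}+U)\ge\Gamma V_{j-1}+Q_{V_{j-1}}U.
\]
So round $j$ raises the mobility parameter by at most $8D_j/a_{j-1}$. As $V_0$ is $0$-mobile, this proves (a).

\emph{Safety.} By Lemma~\ref{lem:thick}, except with probability $n^{-4}$, if $X\in A$ then $X$ is $(V_0,a_0)$-safe. Suppose that $S$ is accurate and $X$ is $(V_{j-1},a_{j-1})$-safe. Then
\[
W_j(X)\ge\tfrac34a_{j-1}-\tfrac14\ge\tfrac12a_{j-1},
\]
so $V_j(X)\ge2D_j$. To leave $\Omega$, the $V_j$-walk from $X$ must therefore lose at least $2D_j$ of its potential.

Apply Lemma~\ref{lem:drop} with $T=a_j$ if $j<m$, and with $T=n^2$ if $j=m$. The latter is allowed because $b\le a_m$. Outside an event of probability $8(\beta_j+2^{-n})$, we conclude that $X$ is $(V_j,T)$-safe. Adding the exceptional probabilities proves (b).
\end{proof}

\section{Putting Things Together}\label{sec:together}

\subsection{The Induction}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
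Choose a constant $K=2^k$ with $K^\gamma\ge70/\gamma$. Let $J=\lceil\log_2(n/t)\rceil$ and $G=n^{c_0K(J+1)}$. For $0\le j\le J$ set
\[
a_j=2^jt,\qquad D_j=2^{(1+\gamma)j}\cdot25K\ln n,\qquad\beta_j=4^jn^{-4},\qquad q_j=n^2G^{J-j}.
\]
Take $C$ large enough that $q_0G\le n^{C\log^2n}$. We prove by induction on $j$ that $(X,S)$ is $(a_j,D_j,\beta_j)$-dense at size $q_j$. The theorem is the case $j=J$, $B=[n]$, $A=S$, since $2^J\le2n/t$.

\medskip\noindent\emph{Certificates.}
Call a test $A'$ a \emph{$(D,\beta)$-certificate} for a test $A$ on a block $B$ if, except with probability $\beta$, both of the following hold:
\begin{itemize}
\item if $X\in A$ then $X\in A'$;
\item every $z\in A'$ has $\rho_B(A,z)>e^{-D}$.
\end{itemize}
Suppose $B$ is split into nonempty blocks $B_1,\dots,B_r$ with $r\le K$. Let $A_0=A$, and let $A_l$ be a $(D,\beta)$-certificate for $A_{l-1}$ on $B_l$. Outside the $r$ exceptional events, induction on $l$ shows that every $z\in A_l$ has $\rho_{B_1\cup\dots\cup B_l}(A,z)>e^{-lD}$. Also $X\in A$ implies $X\in A_r$. Therefore
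\begin{equation}\label{eq:compose}
\Pr\big[X\in A\text{ and }\rho_B(A,X)\le e^{-KD}\big]\le K\beta.
\end{equation}

Each certificate below multiplies size by at most $n^{c_0(J+1)}$. Starting from size $q_j$, all tests involved thus have size at most $q_jG$. Smoothness and the inductive hypotheses for smaller $j$ hold at this size.

\medskip\noindent\emph{The case $j\le k$.}
Split the block into at most $K$ parts of size at most $t$. For one such part $B$ and a test $A$, let $A'$ accept $z$ if an estimate of $\rho_B(A,z)$ exceeds $2\kappa$. If $S$ is accurate, then $\rho_B(A,\cdot)>\kappa$ on $A'$, and $A\setminus A'$ has density at most $3\kappa$ in every $B$-fiber.

Hence $\Pr[X^B\in A\setminus A']\le4\kappa$, and smoothness gives $\Pr[X\in A\setminus A']\le3\sqrt{5\kappa}$. So $A'$ is a $(24\ln n,8n^{-12})$-certificate. Now~\eqref{eq:compose} proves the claim.

\medskip\noindent\emph{The case $j>k$.}
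Let $m=j-k$, and split the block into at most $K$ parts of size at most $a_m$. For one such part $B$ and a test $A$, take $\Omega$ and $V$ from Lemma~\ref{lem:ladder}. Then $V\le8D_m$. Since $1-2^{-\gamma}\ge\gamma/2$,
\[
\omega=16\sum_{i=1}^m\frac{D_i}{a_i}\le\frac{32D_m}{\gamma a_m}.
\]
Let $A'$ accept $z$ if the estimated probability that the $V$-walk from $z$ stays in $\Omega$ for $n^2$ steps is at least $5/8$.

Suppose $S$ is accurate. Then $A'$ contains all $(V,n^2)$-safe points. From any $z\in A'$, the walk stays in $\Omega$ with probability at least $1/2$. Lemma~\ref{lem:entropy}, Fact~\ref{fact:entropy}(b), and Lemma~\ref{lem:thick}(a) give, for such $z$,
\[
\ln\frac1{\rho_B(A,z)}\le2\Big(\frac{32D_m}\gamma+1+\frac{8D_m}n+\ln2\Big)+\ln\frac{t+1}\kappa<\frac{70D_m}\gamma.
\]
By Lemma~\ref{lem:ladder}(b), the exceptional probability is at most $\kappa+2n^{-4}+\frac{32}3\beta_m\le12\beta_m$. So $A'$ is a $(70D_m/\gamma,12\beta_m)$-certificate. Finally,
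\[
K\cdot70D_m/\gamma\le K^{1+\gamma}D_m=D_j\qquad\text{and}\qquad12K\beta_m\le K^2\beta_m=\beta_j,
\]
so~\eqref{eq:compose} completes the induction.
\end{proof}

\subsection{Consequences for the Cube}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:lds}]
Apply Lemma~\ref{lem:smooth} and Theorem~\ref{thm:lift} with $t=\min(n,\lfloor\eps^{-2}\rfloor)$. Since $n/t\le1+2\eps^2n$, this proves Theorem~\ref{thm:main}.

For the corollary, take $\eps=n^{-c}$ and $\gamma=c$. Then $I=o(n)$, because $(1-2c)(1+c)<1$. A solution of $\LDS_\tau$ contains $X$ and has density at most $e^{-2c^2n}\le e^{-I}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Here density is available without induction. Fix a test $A$ and a block with $|B|\le a$. Let $A^-$ consist of the points $z\in A$ with $\rho_B(A,z)\le e^{-D}$. Group privacy gives
\[
\Pr[X\in A^-]\le e^{\eps a}\Pr[X^B\in A^-]\le e^{\eps a-D}.
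\]
So $(X,S)$ is $(a,\eps a+4\ln n,n^{-4})$-dense at every size. By Lemma~\ref{lem:smooth}, it is also $t$-smooth for $t=\lceil n^c\rceil$.

Let $a_j=t\lceil n^{c/2}\rceil^j$, and let $m=O(1/c)$ be least with $a_m\ge n$. Apply Lemma~\ref{lem:ladder} with $A=S$, $B=[n]$, and $D_j=\eps a_j+4\ln n$. The resulting potential has size $n^{O(1/c)}$, range $o(n)$, and $\omega=o(1)$. Except with probability $O(n^{-4})$, the set $S$ is accurate, and $X\in S$ implies that $X$ is $(V,n^2)$-safe.

Suppose so, and run the walk from $X\in S$. By Lemma~\ref{lem:entropy} and Fact~\ref{fact:entropy}(b), some $z_\ell$ is farther than $0.4n$ from $X$ with probability $1-o(1)$. So with probability at least $1/2$ the walk visits a point of $\Omega$ that far from $X$. From this point, a $0$-walk of some length at most $t$ ends in $S$ with probability at least $\kappa$. Its endpoint is at distance at least $0.4n-t\ge n/3$ from $X$. Polynomially many repetitions of both stages find such a point with probability $1-2^{-n}$.
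\end{proof}

\section{Lower Bound for Gaussian Confidence Sets}\label{sec:gauss}

Let $M$ be as in Theorem~\ref{thm:gauss}.\footnote{Membership in $R$ is decided from coordinates rounded to polynomially many bits. Our circuits generate Gaussians and do arithmetic at a larger polynomial precision. This changes each probability below by at most $2^{-d}$, which we suppress.} Although $\eps$ is now constant, a small shift of the mean in a random direction is much better hidden than a change of one row. This lets us embed a cube on which the output is smooth.

\subsection{Random Shifts}

\begin{lemma}\label{lem:shift}
Let $\theta=d^{-30}$, $\mu_0\in\R^d$, and $|\lambda|\le1/(N\ln^2d)$. Let $v,v'\sim\cN(0,I_d)$ be independent, and let $R$ be the output of $M$ on rows from $\cN(\mu_0+\lambda v,I_d)$. Let $T$ be a randomized circuit of size $s$, and suppose $M$ is $(\eps,d^{-32})$-private against size $s\,d^{O(1)}$. Then $p=\Pr[T^R(v)=1]$ and $p'=\Pr[T^R(v')=1]$ satisfy
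\[
p\le2p'+2\theta\qquad\text{and}\qquad p'\le2p+2\theta.
\]
\end{lemma}

\begin{proof}
Write the rows as $x_j=\mu_0+\lambda v+\xi_j$. Given $x_1,\dots,x_j$, the vector $v$ has law $\cN(m_j,\nu_j^2I_d)$, where $m_0=0$, $\nu_j^2=1/(1+j\lambda^2)$, and
\[
m_j=m_{j-1}+\lambda\nu_{j-1}\nu_ju_j,\qquad u_j=\frac{\xi_j+\lambda(v-m_{j-1})}{\sqrt{1+\lambda^2\nu_{j-1}^2}}.
\]
Put $f(y):=\theta+\Pr[T^R(y)=1\mid R]$ and $F_j:=\E_gf(m_j+\nu_jg)$, with $g$ a standard Gaussian vector. Then $\E F_0=p'+\theta$ and $\E F_N=p+\theta$. We show that each ratio $F_j/F_{j-1}$ is close to $1$.

Fix $j$ and define
\[
\varphi(u):=\ln\E_gf(m_{j-1}+\lambda\nu_{j-1}\nu_ju+\nu_jg).
\]
We have $F_j=e^{\varphi(u_j)}$. Since $\lambda^2\nu_{j-1}^2\nu_j^2+\nu_j^2=\nu_{j-1}^2$, we also have $F_{j-1}=\E_ue^{\varphi(u)}$ for standard Gaussian $u$.

The gradient of $\varphi$ is $\lambda\nu_{j-1}$ times the mean of $g$ under the law reweighted by $f$. That law has relative entropy at most $\ln(2/\theta)$ from the standard Gaussian, so its mean has norm at most $\sqrt{2\ln(2/\theta)}$. Hence $\varphi$ is $L$-Lipschitz with $L=O(|\lambda|\sqrt{\ln d})$. Gaussian concentration~\cite[Theorems 5.5 and 5.6]{BLM13} gives
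\[
0\le\ln\E_ue^{\varphi(u)}-\E_u\varphi(u)\le L^2/2,\qquad\Pr_u\big[|\varphi(u)-\E\varphi|>10L\sqrt{\ln d}\big]\le2d^{-50}.
\]

Suppose first that $R$ is computed with row $j$ replaced by $0$. Then $\xi_j$ is independent of $\varphi$. Because $N\ge\sqrt d$, except with probability $e^{-\Omega(d)}$ we have
\[
\|u_j-\xi_j\|\le|\lambda|\,\|v-m_{j-1}\|+\lambda^2\|\xi_j\|\le1.
\]
So, except with probability $3d^{-50}$, $|\ln(F_j/F_{j-1})|=O(|\lambda|\ln d)\le1/(6N)$.

Now hardwire the rows. Since $f\ge\theta$, a circuit of size $s\,d^{O(1)}$ approximates $|\ln(F_j/F_{j-1})|$ within $1/(6N)$, except with probability $d^{-50}$. Let it accept if the result exceeds $1/(3N)$. Apply privacy to this circuit and average over the rows. For the true output $R$, we find that $|\ln(F_j/F_{j-1})|\le1/(2N)$ except with probability $O(d^{-32})$.

By a union bound over $j\le N\le d$, the values $F_0$ and $F_N$ are within a factor $2$ of each other, except with probability $O(d^{-31})$. Both are at most $2$, so taking expectations proves the lemma.
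\end{proof}

\subsection{Embedding a Cube}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $n=\lfloor d/4\rfloor$, $t=\lceil d^\gamma\rceil$, and $\eta=1/(N\sqrt t\ln^2d)$. Identify $\bit^n$ with $\{\pm1\}^n$. Draw independent $v_1,\dots,v_n\sim\cN(0,I_d)$ and put $\mu(w):=\eta\sum_iw_iv_i$. Let $X$ be uniform, let $R$ be the output of $M$ on rows from $\cN(\mu(X),I_d)$, and let
\[
S:=\{w:\mu(w)\in R\}.
\]

We claim that $(X,S)$ is $t$-smooth at the size required by Theorem~\ref{thm:lift}. Fix a test $A$ and strings $w,w'$ that differ on a set $\Delta$ with $1\le|\Delta|\le t$. Condition on $(v_i)_{i\notin\Delta}$, and put
\[
v=|\Delta|^{-1/2}\sum_{i\in\Delta}w_i'v_i,\qquad\lambda=\eta\sqrt{|\Delta|}.
\]
Then $\mu(w')=\mu_0+\lambda v$ and $\mu(w)=\mu_0-\lambda v$ for a fixed $\mu_0$. Given $v$, the vectors $(v_i)_{i\in\Delta}$ can be sampled efficiently and are independent of $R$. So the event $w'\in A$ is decided by one randomized circuit $T^R(v)$, whether $X=w$ or $X=w'$.

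Apply Lemma~\ref{lem:shift} with $\lambda$ and with $-\lambda$. The probability for an independent $v'$ is the same in both cases. Thus each of $\Pr[w'\in A\mid X=w]$ and $\Pr[w'\in A\mid X=w']$ is at most $4$ times the other, plus $6\theta$. Averaging over $(w,w')=(X,X^B)$ gives the same relation between $\Pr[X^B\in A]$ and $\Pr[X\in A]$. Since $\theta\le\kappa$, the claim follows.

We have $(n/t)^{1+\gamma}\ln n=o(n)$. By Theorem~\ref{thm:lift}, except with probability $1/n$, if $\mu(X)\in R$ then $S$ has density $e^{-o(n)}$. In that case $S$ contains a string $w$ at Hamming distance at least $n/4$ from $X$, so $\|w-X\|\ge\sqrt n$.

A $d\times n$ standard Gaussian matrix has least singular value at least $\sqrt d-\sqrt n-y$ with probability at least $1-e^{-y^2/2}$~\cite[Theorem II.13]{DS01}. Take $y=\sqrt d/4$. With probability $1-o(1)$, every such $w$ then satisfies
\[
\|\mu(w)-\mu(X)\|\ge\tfrac14\eta\sqrt{dn}=\Omega\Big(\frac{d^{1-\gamma/2}}{N\ln^2d}\Big)>\frac{d^{1-\gamma}}N.
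\]
Finally, $\mu(X)\sim\cN(0,\eta^2nI_d)$ with $\eta^2n\le d^{-\gamma}$, so $\mu(X)\in[-1,1]^d$ with probability $1-o(1)$. If $r<d^{1-\gamma}/N$, it follows that $\alpha=o(1)$, a contradiction.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

Against non-uniform quasi-polynomial adversaries, obfuscation gives no polynomial advantage in enclosing a uniformly random dataset or a Gaussian mean. The proof moves freely among datasets by resampling blocks of coordinates. The separation of~\cite{GIKKM23} takes this freedom away by restricting the datasets.

Two gaps remain between our results and Question~\ref{q:lds}. The first is the factor $n^\gamma$, which makes Theorem~\ref{thm:main} vacuous for constant $\eps$. It arises because the mobility costs add up along the ladder, and each certificate loses a constant factor in the exponent.

The second is the size of the adversary. One logarithm in the exponent comes from the ladder, and one from the induction on blocks. Theorem~\ref{thm:search} avoids both when the privacy guarantee is statistical and $\eps\le n^{-\Omega(1)}$. We do not know whether the induction can be made polynomial, or whether some mechanism solves the low diameter set problem with security that is superpolynomial but below our bound.

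\begin{thebibliography}{MMPRTV10}

\bibitem[BCV16]{BCV16}
M.~Bun, Y.-H. Chen, and S.~Vadhan.
Separating computational and statistical differential privacy in the client-server model.
In \emph{TCC}, 2016.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[BNO08]{BNO08}
A.~Beimel, K.~Nissim, and E.~Omri.
Distributed private data analysis: Simultaneously solving how and what.
In \emph{CRYPTO}, 2008.

\bibitem[BUV14]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan.
Fingerprinting codes and the price of approximate differential privacy.
In \emph{STOC}, 2014.

\bibitem[DFHPRR15]{DFHPRR15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse.
In \emph{NeurIPS}, 2015.

\bibitem[DG24]{DG24}
C.~Daskalakis and N.~Golowich.
Is efficient PAC learning possible with an oracle that responds ``yes'' or ``no''?
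In \emph{COLT}, 2024. arXiv:2406.11667.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[DS01]{DS01}
K.~Davidson and S.~Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem[GIKKM23]{GIKKM23}
B.~Ghazi, R.~Ilango, P.~Kamath, R.~Kumar, and P.~Manurangsi.
Towards separating computational and statistical differential privacy.
In \emph{FOCS}, 2023. arXiv:2301.00104.

\bibitem[GKY11]{GKY11}
A.~Groce, J.~Katz, and A.~Yerukhimovich.
Limits of computational differential privacy in the client/server setting.
In \emph{TCC}, 2011.

\bibitem[How60]{How60}
R.~Howard.
\emph{Dynamic Programming and Markov Processes}.
MIT Press, 1960.

\bibitem[Jar97]{Jar97}
C.~Jarzynski.
Nonequilibrium equality for free energy differences.
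\emph{Physical Review Letters}, 78:2690--2693, 1997.

\bibitem[KLSU19]{KLSU19}
G.~Kamath, J.~Li, V.~Singhal, and J.~Ullman.
Privately learning high-dimensional distributions.
In \emph{COLT}, 2019.

\bibitem[MMPRTV10]{MMPRTV10}
A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan.
The limits of two-party differential privacy.
In \emph{FOCS}, 2010.

\bibitem[MPRV09]{MPRV09}
I.~Mironov, O.~Pandey, O.~Reingold, and S.~Vadhan.
Computational differential privacy.
In \emph{CRYPTO}, 2009.

\bibitem[PS16]{PS16}
K.~Pietrzak and M.~Sk\'orski.
Pseudoentropy: Lower-bounds for chain rules and transformations.
In \emph{TCC}, 2016.

\bibitem[RRST16]{RRST16}
R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar.
Max-information, differential privacy, and post-selection hypothesis testing.
In \emph{FOCS}, 2016. arXiv:1604.03924.

\bibitem[RTTV08]{RTTV08}
O.~Reingold, L.~Trevisan, M.~Tulsiani, and S.~Vadhan.
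Dense subsets of pseudorandom sets.
In \emph{FOCS}, 2008.

\end{thebibliography}

\end{document}
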